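# Nearly optimal bit complexity for elliptic problems with piecewise analytic data on polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast solvers for spectral methods are usually judged by their arithmetic cost per unknown at a fixed tolerance. When many digits are required, the iteration count and the word length both grow, and corners increase the number of unknowns. We show that the total cost can still be kept close to the size of the answer. We treat scalar, symmetric, uniformly elliptic Dirichlet problems with piecewise analytic data on a fixed Lipschitz polytope in $\mathbb R^d$. If the data can be sampled at a cost nearly linear in the precision, our spectral element solver attains a maximum error of $2^{-n}$ in $n^{d+1}(\log n)^{O(1)}$ bit operations. In the worst case, any description of the solution to this accuracy needs a constant times $n^{d+1}$ bits. The solver is deterministic for $d=2$. For $d\ge3$ it is randomized, its output is always correct, and the bound is on its expected cost.

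## 1. Introduction

Consider the Dirichlet problem
$$-\nabla\cdot(a\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,\tag{1.1}$$
where $\Omega\subset\mathbb R^d$, $d\ge2$, is a polytope and $a$ and $f$ are piecewise analytic. For Poisson's equation on the square, Fortunato and Townsend [7] gave a spectral method of degree $p$ that costs $O(p^2(\log p)^2\log(1/\epsilon))$ arithmetic operations at tolerance $\epsilon$. It has since been extended to $hp$ elements on rectangles [14].

For fixed $\epsilon$ this cost is optimal up to logarithms. The purpose of a spectral method, however, is to deliver many digits. To obtain $n$ bits of an analytic solution, both $p$ and $\log(1/\epsilon)$ are of order $n$, and the operations are on $n$-bit numbers. About $n^4$ bit operations are then spent on an answer of about $n^3$ bits. If the solution has corner singularities, as it does for $f=1$, then $p$ must grow exponentially with $n$. This suggests a question:

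> Can (1.1) be solved to $n$ bits in about the time that it takes to write down the answer?

We show that it can, in every dimension and with variable coefficients.

Throughout, $\Omega$ is a bounded Lipschitz domain with a fixed conforming triangulation $\mathcal T$ whose vertices are rational. We fix $\varrho,a_0,a_1>0$ and call real data $a,f$ *admissible* if

- $a$ is a symmetric matrix with $a\succeq a_0I$, and
- on each simplex $K\in\mathcal T$, both $a$ and $f$ extend holomorphically to $K^\varrho=\{z\in\mathbb C^d:\operatorname{dist}(z,K)<\varrho\}$, where $|a|\le a_1$ and $|f|\le1$.

The data may jump between simplices. The positive constants $c$ and $C$ depend only on $\mathcal T,\varrho,a_0,a_1$, and $\simeq$ denotes equivalence up to such constants. The notation $\tilde O$ hides a fixed power of the logarithm of the problem size.

We count bit operations on a random access machine. Arithmetic and elementary functions at $m$ bits cost $\tilde O(m)$ [4, 22]. We assume that an $m$-bit sample of $a|_K$ or $f|_K$ also costs $\tilde O(m)$. This holds, for example, for data built from elementary functions.

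**Theorem 1.1.** *Under these assumptions the following hold.*

*(a) There is an algorithm that, given $n\ge2$ and admissible $a$ and $f$, returns a spectral element function $\tilde u$ of the form (3.10) with $\|u-\tilde u\|_{L^\infty(\Omega)}\le2^{-n}$. It uses $O(n^{d+1}(\log n)^C)$ bit operations. For $d=2$ it is deterministic. For $d\ge3$ it is randomized, the error bound always holds, and the cost bound holds in expectation.*

*(b) Fix an admissible $a$ and any rule that assigns functions to bit strings. For all large $n$ there is an admissible $f$ such that no string shorter than $cn^{d+1}$ represents $u$ to within $2^{-n}$ in $L^\infty(\Omega)$.*

Part (b) adapts the classical entropy bound for analytic functions [15]. Part (a) is our main result, and we know of no earlier algorithm that attains the exponent $d+1$ for this class. The standard exponentially convergent method, $hp$ finite elements on geometric meshes, uses $O(n^3)$ unknowns on polygons and $O(n^5)$ on polyhedra [6, 10, 23]. Storing these at $n$ bits each takes order $n^4$ and $n^6$ bits before any linear system is solved. Our total costs are $\tilde O(n^3)$ and $\tilde O(n^4)$. Some regularity of the data is needed, since for data that are only polynomial-time computable, Poisson's equation is tied to the counting class #P [12].

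There are three obstacles. First, we can afford only $\tilde O(n^d)$ unknowns, as if there were no corners or edges. We use polynomials in logarithmic coordinates, as in [11], on elements whose lengths double. This is close in spirit to double exponential transformations [25] and to reciprocal-log approximation in the plane [20]. We prove the analyticity that it requires in Appendix A.

Second, a linearly convergent iteration takes about $n$ steps, so a typical step may spend only $\tilde O(1)$ bit operations on each unknown. We use Kiełbasiński's binary cascade form of iterative refinement [13], in which almost all steps are performed at low precision.

Third, low precision must suffice, although the discretization resolves exponentially small features. We rescale the unknown so that Hardy's inequality gives a polynomial condition number. The rescaled matrix turns out to be equivalent to a graph Laplacian with polynomially bounded weights. We can therefore combine low-order preconditioning [5, 21] with fast Laplacian solvers [16, 24], which were applied to low-order finite elements in [3].

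Our result concerns asymptotic complexity. We have not optimized the logarithmic factors and make no claim about practical timings.

In section 2 we describe the refinement scheme and three properties that make it fast. In section 3 we construct a discretization with these properties and prove Theorem 1.1(a). Section 4 proves the lower bound, and section 5 treats curved geometries and nonzero boundary data. Three technical lemmas are proved in the appendices.

## 2. Cascaded iterative refinement

Suppose that we wish to solve a symmetric $N\times N$ system $Ax=b$ to $M$ bits, where $N$ is large and $(\log N)^2\le M\le N$. All vectors in this section have norm $N^{O(1)}$ and are stored in fixed point. We ask for three properties.

### Property 1: Polynomial conditioning

This keeps the number of guard bits at $O(\log N)$.

> **P1.** $N^{-C}I\preceq A\preceq N^CI$.

### Property 2: Fast products at every precision

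The cost of a product must fall with the accuracy requested.

> **P2.** For $1\le m\le3M$, a product $Ax$ can be computed with error at most $2^{-m}$ in $\tilde O(Nm)$ bit operations.

### Property 3: A low-precision preconditioner

The preconditioner is never applied at high precision.

> **P3.** There is a symmetric $P$ with $\kappa^{-1}A^{-1}\preceq P\preceq A^{-1}$ and $\kappa=\tilde O(1)$. For each fixed $k$, a product $Px$ can be computed with error at most $N^{-k}$ in $\tilde O(N)$ bit operations.

Preconditioned iteration at full precision would cost $\tilde O(NM^2)$. The following recursion, a version of the scheme in [13], saves a factor of $M$. Put $m_j=2^j+4$.

**Algorithm 1.** $\mathrm{Refine}(r,j)$ takes $r$ with $\|r\|_2\le1$ and returns $x$ with $\|r-Ax\|_2\le2^{-m_j}$.

1. If $j=0$, start from $x=0$, perform $O(\kappa\log N)$ steps of $x\leftarrow x+P(r-Ax)$ with $O(\log N)$ bits, and return $x$.
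2. Let $k=m_{j-1}$. Round $r$ toward zero to $r_1$ with $\|r-r_1\|_2\le2^{-k}$. Set $x_1=\mathrm{Refine}(r_1,j-1)$.
3. Compute $r_2$ with $\|r_2-2^{k-2}(r-Ax_1)\|_2\le2^{-k}$. Set $x_2=\mathrm{Refine}(r_2,j-1)$.
4. Return $x_1+2^{2-k}x_2$, rounded so that its residual changes by at most $2^{-m_j-1}$.

**Theorem 2.1.** *Suppose that P1, P2, and P3 hold, and let $b$ have $O(M)$-bit entries and $\|b\|_2\le1$. Then $\mathrm{Refine}(b,\lceil\log_2M\rceil)$ returns $x$ with $\|b-Ax\|_2\le2^{-M}$ in $\tilde O(NM)$ bit operations.*

*Proof.* By P3, an exact iteration in step 1 contracts the $A$-norm of the error by a factor $1-1/\kappa$. Rounding errors therefore accumulate by a factor of at most $\kappa$. By P1, the stated number of steps and bits reduces the residual to $2^{-5}$. The cost is $W_0=\tilde O(N)$.

Let $j\ge1$. By induction $\|r-Ax_1\|_2\le2^{1-k}$, so $\|r_2\|_2\le1$ and the second call is legitimate. Since $2k=m_j+4$,
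$$\|r-A(x_1+2^{2-k}x_2)\|_2\le2^{2-k}(2^{-k}+2^{-k})=2^{-m_j-1}.$$
This proves correctness.

By P1, the vectors formed at level $j$ need $m_j+O(\log N)$ bits per entry. Step 3 needs one product with error $2^{-m_j-3}$, and $m_j+3\le3M$. By P2, the cost satisfies $W_j\le2W_{j-1}+\tilde O(N2^j)$. Hence $W_j=\tilde O(N2^j(j+1))$. ∎

## 3. A fast spectral solver on polytopes

We now design a discretization of (1.1) that has $\tilde O(n^d)$ unknowns, is accurate to $n$ bits, and satisfies P1, P2, and P3.

### 3.1. Logarithmic coordinates

Let $\Sigma$ be the union of the faces of $\mathcal T$ of dimension $d-2$. A *chamber* is determined by a simplex $K$ and an ordering $v_0,\dots,v_d$ of its vertices. It is the part of $K\setminus\Sigma$ where the barycentric coordinates satisfy $\lambda_0\ge\dots\ge\lambda_d$. We parametrize it by $\tau\in[0,\infty)^{d-1}\times[0,1]$ as follows:
$$\xi_j=e^{-\tau_j}\ \ (j<d),\qquad\xi_d=1-\tau_d,\qquad y_i=\xi_1\cdots\xi_i,\qquad x(\tau)=\frac{\sum_{i=0}^dy_iv_i}{\sum_{i=0}^dy_i},\tag{3.1}$$
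where $y_0=1$. Thus $\xi_j=\lambda_j/\lambda_{j-1}$.

The coordinates of a point depend only on its sorted barycentric coordinates, so they are continuous on $\bar\Omega\setminus\Sigma$. The chambers are the simplices of the barycentric subdivision with $\Sigma$ removed. Two of them therefore meet in a face given by some of the equations $\tau_j=0$ and $\tau_d=1$.

In these coordinates the radius of analyticity of $u$ grows toward the singularities. The following lemma is proved in Appendix A.

**Lemma 3.1.** *There is a constant $\delta>0$ such that, for every chamber, every $\tau$, and $1\le j\le d$, the function $w\mapsto u(x(\tau+we_j))$ extends holomorphically to the disk $|w|<\delta(1+\tau_j)$ and is bounded there by $Cy_{d-1}(\tau)^{-d/2}$.*

Holomorphic functions of $\xi$ extend to disks of the same kind, because for $\delta\le1/2$,
$$|e^{-t-w}-e^{-t}|\le e^{-t}|w|e^{|w|}\le C\delta,\qquad t\ge0,\quad|w|\le\delta(1+t).\tag{3.2}$$

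### 3.2. A rescaled unknown

For $T\ge1$, let $\Omega_T$ be the set where $\tau_1,\dots,\tau_{d-1}\le T$. Write
$$E(v,w)=\int_{\Omega_T}a\nabla v\cdot\nabla w\,dx,\qquad E(v)=E(v,v).$$
We write $\partial_i=\partial/\partial\tau_i$ and use $\|\cdot\|$ for the $L^2$ norm on $\Omega_T$ with respect to $d\tau$, taken over all chambers. Define the weights
$$\omega=(y_1\cdots y_{d-2})^{1/2},\qquad\rho_i=\exp\Big(-\sum_{i<j<d}\tau_j\Big),\quad0\le i\le d.$$
They satisfy $\rho_0\le\dots\le\rho_{d-1}=\rho_d=1$.

From (3.1) we have $dy=\omega^2\rho_0^2\,d\tau$ and
$$y_{\min(i,d-1)}^{-1}\,\partial_i=-\sum_{k\ge i}\xi_{i+1}\cdots\xi_k\,\frac{\partial}{\partial y_k}.$$
Up to sign, the matrix on the right is unit triangular, and its entries are polynomials in $\xi$. The map $y\mapsto x$ is projective and is nonsingular on $[0,1]^d$. Hence, on each chamber,
$$a\nabla v\cdot\nabla w\,dx=\sum_{i,k=1}^dB_{ik}\,(\omega\rho_i\partial_iv)(\omega\rho_k\partial_kw)\,d\tau,\qquad dx=F\omega^2\rho_0^2\,d\tau.\tag{3.3}$$
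Here $B\simeq I$ and $F\simeq1$, and both are bounded holomorphic functions of $\xi$ in a fixed complex neighborhood of $[0,1]^d$.

We take $V=\omega v$ as the unknown. Then
$$\omega\,\partial_iv=\partial_iV+\gamma_iV,\qquad\gamma_i=\tfrac12\max(d-1-i,0).\tag{3.4}$$

**Lemma 3.2.** *Let $v$ be continuous and piecewise $C^1$ on $\Omega_T$ and vanish on $\partial\Omega$, and let $V=\omega v$. Then, uniformly in $T\ge1$,*
$$E(v)\simeq\sum_{i=1}^d\|\rho_i\partial_iV\|^2+\|\rho_{d-2}V\|^2,\qquad\|V\|^2\le CT^2E(v).\tag{3.5}$$

*Proof.* We use the one-dimensional Hardy inequality
$$\int_0^Te^{-\beta t}g^2\le C_\beta\Big(\int_0^Te^{-\beta t}(g')^2+\int_0^1g^2\Big),\tag{3.6}$$
where $C_\beta\le C$ for $1\le\beta\le d$ and $C_0\le CT^2$. For $\beta\ge1$, integration by parts gives $\beta\int e^{-\beta t}g^2\le g(0)^2+2\int e^{-\beta t}|gg'|$, and $g(0)^2\le C\int_0^1(g^2+(g')^2)$. For $\beta=0$, we integrate $g(t)^2\le2g(s)^2+2T\int_0^T(g')^2$ over $s\in[0,1]$ and $t\in[0,T]$.

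Put $H_j=\|\omega\rho_jv\|^2$. As a function of $\tau_j$, $j<d$, the weight $\omega^2\rho_0^2$ is a multiple of $e^{-(d+1-j)\tau_j}$. Apply (3.6) in $\tau_1,\dots,\tau_{d-1}$ in turn and use $\rho_0\le\rho_j$. This bounds $H_0$ by $CE(v)$ plus a constant times the integrals of $v^2$ over the cubes $\tau\in[0,1]^d$. Each of these finitely many cubes is joined by a chain of shared faces to a face on $\partial\Omega$. The Poincaré and trace inequalities on a cube now give $H_0\le CE(v)$.

For $1\le j\le d-1$, the weight $\omega^2\rho_j^2$ is a multiple of $e^{-(d-1-j)\tau_j}$ as a function of $\tau_j$, and $\rho_j=e^{\tau_j}\rho_{j-1}$. So (3.6) in the variable $\tau_j$ gives
$$H_j\le C\,C_{d-1-j}\big(E(v)+H_{j-1}\big).$$
Therefore $H_{d-2}\le CE(v)$ and $\|V\|^2=H_{d-1}\le CT^2E(v)$. The equivalence in (3.5) follows from (3.3) and (3.4), since $\gamma_i\ne0$ only when $i\le d-2$. ∎

### 3.3. A spectral element discretization

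Let $p$ be a large power of two and put $\Lambda=\lceil3\log p\rceil$. Let $T$ be the largest number of the form $2^k\Lambda$ with $T\le p/\log p$. In each of $\tau_1,\dots,\tau_{d-1}$ we use the breakpoints
$$0,\ 1,\ 2,\ \dots,\ \Lambda,\ 2\Lambda,\ 4\Lambda,\ \dots,\ T,$$
and in $\tau_d$ we use the single interval $[0,1]$. Each chamber then has $O((\log p)^{d-1})$ elements. Every interval $[t,t']$ satisfies $1\le t'-t\le1+t$. Consequently, the disks in Lemma 3.1 and (3.2) cover a Bernstein ellipse about that interval with a fixed parameter greater than one.

Let $\mathcal V$ be the space of continuous functions on $\Omega_T$ that vanish on $\partial\Omega$ and, on each element, are polynomials of degree at most $p$ in each $\tau_j$. We represent them by their values on the tensor grids of $p+1$ Chebyshev points per variable, endpoints included. The dimension is $N\simeq p^d(\log p)^{d-1}$.

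We seek $V_p\in\mathcal V$ such that
$$E(V_p/\omega,W/\omega)=\int_{\Omega_T}f\,W/\omega\,dx\qquad\text{for all }W\in\mathcal V.\tag{3.7}$$
No condition is imposed on the artificial boundaries $\tau_j=T$. We write (3.7) in the nodal basis as $Ax=b$.

### 3.4. Checking the three properties

We verify P1, P2, and P3 with $M=T$.

**P1.** The inverse inequality for polynomials and Lemma 3.2 give
$$c\,T^{-2}\|V\|^2\le E(V/\omega)\le C\Big(\|V\|^2+\sum_i\|\partial_iV\|^2\Big)\le Cp^4\|V\|^2,\qquad V\in\mathcal V.\tag{3.8}$$
To pass to nodal values we use the next lemma, which is proved in Appendix B. It is a Chebyshev counterpart of the equivalence in [5].

**Lemma 3.3.** *Let $q$ be a polynomial of degree at most $p$. Put $q_k=q(\cos(k\pi/p))$ and $\mu_k=(1+\min(k,p-k))/p^2$. In each of the pairs*
$$\int_{-1}^1q^2\ \text{ and }\ \sum_{k=0}^p\mu_kq_k^2,\qquad\qquad\int_{-1}^1(q')^2\ \text{ and }\ \sum_{k=0}^{p-1}\frac{(q_{k+1}-q_k)^2}{\mu_k},$$
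*either quantity is at most $C(\log p)^2$ times the other.*

Inequalities between positive semidefinite forms are preserved by tensor products. So $\|V\|$ and the Euclidean norm of the nodal values agree within a factor $p^C$, and P1 follows from (3.8).

**P2.** By (3.3) and (3.4), the left side of (3.7) on an element is an integral of products of $V$, $W$, and their first derivatives against certain coefficients. By (3.2), these coefficients are bounded and holomorphic on a fixed product of Bernstein ellipses. They are therefore within $Ce^{-cp}$ of polynomials of degree $p$ in each variable.

The Clenshaw–Curtis rule with $4p+1$ points has positive weights and is exact for degree $4p$ [26]. Using it in each variable changes $A$ by at most $p^Ce^{-cp}$ in norm. This is negligible at the accuracy $2^{-3T}$, because $T\le p/\log p$. The same argument applies to $b$, whose norm is at most $p^C$.

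Once and for all, we compute $b$, the quadrature weights, the roots of unity, and the coefficients at the quadrature nodes to $O(T)$ bits. This costs $\tilde O(NT)$ bit operations.

A product with the quadrature matrix consists of a bounded number of stages. These are discrete cosine transforms, differentiation of Chebyshev series, diagonal scalings, restriction to elements, and their transposes. With the FFT they take $O(N\log p)$ arithmetic operations. An FFT has $O(\log p)$ layers of bounded norm, and differentiation consists of scalings and partial sums. Thus every intermediate value is at most $p^C$, and every rounding error is amplified by at most $p^C$. To reach an error of $2^{-m}$, it suffices to work with $m+O(\log p)$ bits and to read only that many bits of each stored constant. This is P2.

**P3.** The weights $\rho_i$ in (3.5) can still be exponentially small, but (3.8) allows us to raise them. Define
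$$\hat\rho_i=\exp\Big(-\sum_{i<j<d}\min(\tau_j,\Lambda)\Big).$$
Then $\rho_i^2\le\hat\rho_i^2\le\rho_i^2+p^{-6}$. By (3.8) and $T\le p$, we have $p^{-6}(\|V\|^2+\sum_i\|\partial_iV\|^2)\le CE(V/\omega)$. Hence
$$E(V/\omega)\simeq\sum_{i=1}^d\|\hat\rho_i\partial_iV\|^2+\|\hat\rho_{d-2}V\|^2,\qquad V\in\mathcal V.\tag{3.9}$$

The new weights lie in $[p^{-C},1]$. Each varies by only a bounded factor on an element, which is the reason for using unit intervals up to $\Lambda$. On each element, we freeze the weights and replace every one-dimensional integral in (3.9) by the corresponding sum from Lemma 3.3.

The result is a form $x^TSx$ that is a sum of $O(N)$ terms $w(x_k-x_l)^2$ and $wx_k^2$. Every node has a term of the second kind, and all weights $w$ lie in $[N^{-C},N^C]$. We round them to powers of two. By Lemma 3.3,
$$c(\log p)^{-2d}S\preceq A\preceq C(\log p)^{2d}S.$$

**Lemma 3.4.** *For a matrix $S$ of this kind, a randomized procedure using $\tilde O(N)$ bit operations constructs, with probability at least $1/2$, a symmetric $P_0$ with $\frac12S^{-1}\preceq P_0\preceq4S^{-1}$. For each fixed $k$, it can be applied with error $N^{-k}$ in $\tilde O(N)$ bit operations. If the graph of $S$ is planar, such a $P_0$ can be constructed deterministically in $\tilde O(N^{3/2})$ bit operations.*

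We derive this from [16] and [17] in Appendix C. Taking $P=c(\log p)^{-2d}P_0$ gives P3 with $\kappa=O((\log p)^{4d})$. When $d=2$, the graph of $S$ is a grid drawn in $\Omega$, so the deterministic construction applies.

### 3.5. Accuracy and cost

Given $x$, let $\tilde V\in\mathcal V$ have the nodal values $x$. Put $T'=T/\Lambda$. On each chamber we define the output by
$$\tilde u(x(\tau))=\frac{\tilde V(\tau')}{\omega(\tau')},\qquad\tau'=\big(\min(\tau_1,T'),\dots,\min(\tau_{d-1},T'),\tau_d\big).\tag{3.10}$$

**Lemma 3.5.** *If $\|b-Ax\|_2\le p^C2^{-T}$, then $\|u-\tilde u\|_{L^\infty(\Omega)}\le C\exp(-cp/(\log p)^2)$.*

*Proof.* We use two classical facts about (1.1) on a Lipschitz domain with bounded $f$. For some $s>2$, we have $\|\nabla u\|_{L^s(\Omega)}\le C$ [9, 18]. For some $\alpha>0$, we have $\|u\|_{C^{0,\alpha}(\bar\Omega)}\le C$ [8, Theorems 8.16 and 8.29].

*Interpolation.* Let $U=\omega u$, and let $IU\in\mathcal V$ be its nodal interpolant. By Lemma 3.1, on each element $U$ extends in any one variable to a fixed Bernstein ellipse, where it is bounded by $Ce^{CT}$. Its tensor Chebyshev coefficient of index $(k_1,\dots,k_d)$ is therefore at most $Ce^{CT-c\max_jk_j}$. Interpolation fixes the Chebyshev polynomials of degree at most $p$ and aliases each of the others to one of these. Summing over the indices with $\max_jk_j>p$ shows that $U-IU$ and its first derivatives are at most $Ce^{CT-cp}$. Since $T\le p/\log p$,
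$$\|U-IU\|_{L^\infty}+E\big((U-IU)/\omega\big)^{1/2}\le Ce^{-cp}.\tag{3.11}$$

*Consistency.* Let $W\in\mathcal V$ and $w=W/\omega$, and put $\chi=\prod_{j<d}\min(1,T-\tau_j)$. Extended by zero, $\chi w$ belongs to $H_0^1(\Omega)$. So (1.1) gives
$$E(u,w)-\int_{\Omega_T}fw=E\big(u,(1-\chi)w\big)-\int_{\Omega_T}f(1-\chi)w.$$
By (3.3), the set where $\chi\ne1$ has volume at most $Ce^{-2T}$. By Hölder's inequality, the $L^2(dx)$ norms of $\nabla u$ and $f$ on this set are at most $Ce^{-cT}$. By (3.3) and Lemma 3.2, the squared $H^1(\Omega_T)$ norm of $(1-\chi)w$ is at most $C(E(w)+\|W\|^2)\le CT^2E(w)$. Subtracting (3.7), we obtain
$$|E(u-V_p/\omega,w)|\le CTe^{-cT}E(w)^{1/2}.\tag{3.12}$$

*Conclusion.* Take $W=IU-V_p$ in (3.12) and use (3.11). This gives $E(W/\omega)^{1/2}\le Ce^{-cT}$. By P1 and the assumption on $x$, the nodal values of $\tilde V-IU$ are at most $p^Ce^{-cT}$. The Lebesgue constant of the grid is $O((\log p)^d)$, so $|\tilde V-U|\le p^Ce^{-cT}$ on $\Omega_T$.

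Since $\omega(\tau')\ge e^{-CT'}$, we have $|\tilde u(x(\tau))-u(x(\tau'))|\le p^Ce^{CT'-cT}$, which is at most $Ce^{-T'}$. Replacing $\tau$ by $\tau'$ changes each $y_i$ by at most $e^{-T'}$. Hence $|u(x(\tau))-u(x(\tau'))|\le Ce^{-\alpha T'}$. Finally, $T'\simeq p/(\log p)^2$. ∎

*Proof of Theorem 1.1(a).* Choose $p\simeq n(\log n)^2$ so that the bound in Lemma 3.5 is at most $2^{-n}$. Carry out the steps in Table 1, after dividing $b$ by a power of two of size $p^{O(1)}$ to make its norm at most one.

**Table 1.** The solver and its cost.

| Step | Bit operations |
|---|---|
| 1. Sample the data and tabulate $b$ and the constants to $O(T)$ bits | $\tilde O(p^{d+1})$ |
| 2. Construct $P$ by Lemma 3.4 | $\tilde O(p^d)$, or $\tilde O(p^3)$ if $d=2$ |
| 3. Run Algorithm 1 with $M=T$ | $\tilde O(p^{d+1})$ |
| 4. Compute the residual to within $2^{-T}$ and accept if its norm is at most $2^{1-T}$ | $\tilde O(p^{d+1})$ |

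Whatever happens in step 2, an accepted vector satisfies the hypothesis of Lemma 3.5 once the scaling is undone. If step 2 succeeds, then by Theorem 2.1 step 3 finishes within the stated cost and its result is accepted. If that cost is exceeded or the result is rejected, we return to step 2. The expected number of attempts is at most two, and for $d=2$ the first attempt always succeeds. The total is $\tilde O(p^{d+1})=\tilde O(n^{d+1})$. ∎

## 4. A matching lower bound

We show that the set of solutions contains a sufficiently large ball in a space of dimension about $n^d$.

*Proof of Theorem 1.1(b).* Fix $K\in\mathcal T$, and let $\phi$ be the product of its barycentric coordinates. Let $f$ be a real polynomial of degree at most $m\ge1$ on $K$ and zero elsewhere. Put $[f]=\sup_{K^\varrho}|f|$.

Expand $f$ in tensor Legendre polynomials on a fixed cube inside $K$. These polynomials are at most $C^m$ on the bounded set $K^\varrho$, so $[f]\le C^m\|\phi f\|_{L^2(K)}$. The function $\phi^2f$ and its gradient vanish on $\partial K$. Testing (1.1) with it and using Cauchy's estimates, we find
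$$C^{-2m}[f]^2\le\int_K\phi^2f^2=-\int_Ku\,\nabla\cdot\big(a\nabla(\phi^2f)\big)\le C\|u\|_{L^\infty}[f].$$
Thus $[f]\le C_1^m\|u\|_{L^\infty}$ for a constant $C_1>1$. It follows that the solutions with admissible $f$ contain the ball of radius $C_1^{-m}$ in a subspace of $L^\infty(\Omega)$ of dimension $D=\binom{m+d}{d}$.

Take $m=\lfloor n/(2\log_2C_1)\rfloor$, so that the radius is at least $2^{-n/2}$. By comparing volumes, the ball contains at least $(2^{n/2}/3)^D$ functions at mutual distance at least $3\cdot2^{-n}$. No string represents two of them to within $2^{-n}$. One of them therefore requires at least $D(n/2-2)-1\ge cn^{d+1}$ bits. ∎

## 5. Curved geometries and nonzero boundary data

### 5.1. The cylinder and the solid sphere

Let $\Psi$ be a bi-Lipschitz map on $\bar\Omega$ that is analytic on each closed simplex. Suppose that $\Psi$ and $D\Psi$ can be sampled in $\tilde O(m)$ bit operations. A problem on $\Psi(\Omega)$ pulls back to (1.1) with the data
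$$|\det D\Psi|\,D\Psi^{-1}(a\circ\Psi)D\Psi^{-T}\qquad\text{and}\qquad|\det D\Psi|\,(f\circ\Psi).$$
If the original data are analytic on each closed curved simplex, then the new data are admissible after scaling, for suitable $\varrho,a_0,a_1$. Theorem 1.1(a) then computes $u\circ\Psi$.

For the unit ball, take $\Omega=(-1,1)^d$, put $t=\max_i|x_i|$, and let
$$\Psi(x)=\frac xd\quad(t\le\tfrac12),\qquad\Psi(x)=\frac{1-t}{d}\,\frac xt+(2t-1)\frac{x}{|x|}\quad(t\ge\tfrac12).$$
This map is analytic on the inner cube and on each of the $2d$ surrounding polytopes. Along each ray, $|\Psi|$ increases at a rate bounded below. The product of the two-dimensional map with the identity gives the cylinder. Hence the cube, cylinder, and solid sphere of [7] all cost $\tilde O(n^4)$ expected bit operations, with variable coefficients and with any edge singularities resolved.

### 5.2. Nonhomogeneous Dirichlet conditions

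Suppose that the boundary values are those of a continuous function $u_D$ on $\bar\Omega$ that is analytic on each closed simplex. Suppose also that $u_D$ and $\nabla u_D$ can be sampled in $\tilde O(m)$ bit operations. Then $u-u_D$ solves (1.1) with the right-hand side $f+\nabla\cdot h$, where $h=a\nabla u_D$ is piecewise analytic.

Theorem 1.1(a) holds for this problem, with constants that also depend on $u_D$. The matrix is unchanged, and the term $-\int h\cdot\nabla w$ is added to the load. It is treated like $\int fw$ in the quadrature and in Lemma 3.5, where both classical estimates allow a bounded $h$. In Lemma A.1, its pullback is again holomorphic in the parameter, and inside each simplex it is absorbed into $f$. In (A.3), it adds the bounded holomorphic functional
$$v\mapsto-\int_\Omega e^{-\zeta g}(\det G_\zeta)\,G_\zeta^{-1}h(\Phi_\zeta)\cdot\big(\nabla v+(d-2)\zeta v\nabla g\big).$$
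Nothing else changes. We do not treat Neumann or Robin conditions here.

## Appendix A. Analyticity by complex dilation

Here we prove Lemma 3.1. We pull the equation back by a family of maps and let the parameter become complex. This device is known as complex scaling in spectral theory [1] and as the parameter trick in regularity theory [2].

Fix a chamber in a simplex $K$ and a point $x_*=x(\tau)$. We now regard $\lambda_i$ as the piecewise linear hat function of $v_i$, which is Lipschitz on $\bar\Omega$. Let $\epsilon=c_0y_{d-1}$ for a small constant $c_0$, and let $\mathcal B$ be the ball of radius $\epsilon$ about $x_*$. The functions $\lambda_0,\dots,\lambda_{d-1}$ are positive on $\mathcal B\cap\bar\Omega$. So the only $(d-1)$-dimensional face that $\mathcal B$ can meet is $[v_0,\dots,v_{d-1}]$.

We begin with a classical local estimate (see [19]). We include a proof because we need interfaces, complex coefficients, and uniform constants.

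**Lemma A.1.** *Let $v\in H_0^1(\Omega)$ satisfy $\|v\|_{H^1}\le C$ and $-\nabla\cdot(\hat a\nabla v)=\hat f$ in $\mathcal B\cap\Omega$. Suppose that, from each simplex meeting $\mathcal B$, the data extend holomorphically to the complex ball $|z-x_*|<\epsilon$. Suppose that there $|\hat a|\le a_1$, $|\hat f|\le C\epsilon^{-2}$, and $\operatorname{Re}\eta^*\hat a\eta\ge a_0|\eta|^2/2$ for all $\eta\in\mathbb C^d$. Then $v|_K$ extends holomorphically to $|z-x_*|<c\epsilon$ and is bounded there by $C\epsilon^{-d/2}$.*

*Proof.* Rescale $\mathcal B$ to the unit ball and multiply $v$ by $\epsilon^{d/2}$, so that $v$ and the data have norms at most $C$. Suppose first that the face passes through the center and lies in the plane $x_d=0$, with $K$ on the side $x_d\ge0$.

Let $\chi$ be a smooth cutoff that equals one for $|x|\le1/2$ and zero for $|x|\ge3/4$. For small real $\sigma$ with $\sigma_d=0$, the map $x\mapsto x+\chi(x)\sigma$ preserves both half balls. Let $v_\sigma$ be the composition of $v$ with this map. It has the same boundary values as $v$ on $\mathcal B\cap\Omega$, and it solves the pulled-back equation there. The data of that equation are holomorphic in $\sigma$ with values in $L^\infty$, and the equation remains coercive for small complex $\sigma$.

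By the Lax–Milgram lemma, $v_\sigma$ extends to a bounded holomorphic function of $\sigma$ with values in $H^1$. Cauchy's estimates then bound every tangential derivative $\partial^\alpha v$ by $C^{|\alpha|+1}\alpha!$ in $H^1$ on $|x|<1/2$.

In $x_d>0$ we solve the equation for $\partial^2v/\partial x_d^2$. This gives bounds of the same form in $L^2$ for its tangential derivatives. Further differentiation shows that $v$ is smooth up to the face. By the trace inequality, the Cauchy data of $v$ on the face extend to bounded holomorphic functions on a ball of fixed radius.

The Cauchy–Kovalevskaya theorem gives a bounded holomorphic solution with these data on a complex ball of fixed radius $\delta_0$. By Holmgren's theorem it equals $v$ in $x_d>0$ near the origin. Away from the face, the translation argument works for all $\sigma\in\mathbb R^d$ and shows directly that $v$ is analytic, with uniform bounds. The two functions therefore agree on the whole half ball of radius $\delta_0$.

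In general, if the face is within $\delta_0/4$ of the center, apply this argument to the ball of radius $1/2$ about the nearest point of the face. Otherwise, apply the interior argument to the ball of radius $\delta_0/4$ about the center. ∎

*Proof of Lemma 3.1.* For $j=d$ the claim follows from Lemma A.1, because $|x(\tau+we_d)-x_*|\le Cy_{d-1}|w|$ for small complex $w$. Now let $j<d$.

*Step 1: changing $\tau_j$ is a dilation.* Put
$$Y=\sum_{i<j}y_i,\qquad Z=\sum_{i\ge j}y_i,\qquad z=\frac1Y\sum_{i<j}y_iv_i,\qquad\ell=y_{j-1}.$$
Then $1\le Y\le d$ and $Z\le d\ell e^{-\tau_j}$. From (3.1),
$$x(\tau+we_j)=z+\mu(w)(x_*-z),\qquad\mu(w)=e^{-w}\,\frac{Y+Z}{Y+Ze^{-w}}.\tag{A.1}$$
For $|w|<\delta(1+\tau_j)$, the fraction is $1+O(\delta)$ by (3.2). So $\log\mu$ is holomorphic on this disk and $|\log\mu(w)|\le C\delta(1+\tau_j)$.

*Step 2: extending the dilation to $\Omega$.* With $R=2d\operatorname{diam}\Omega$, define
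$$r(x)=\max\Big\{\frac{|x-z|}{R\ell},\ \max_{i<j}\Big(1-\frac{\lambda_i(x)}{\lambda_i(z)}\Big)\Big\}.$$
Since $\lambda_i(z)\ge\ell/d$ for $i<j$, this function has Lipschitz constant at most $C/\ell$.

A simplex that meets $\{r<1\}$ has $v_0,\dots,v_{j-1}$ among its vertices, so it contains $z$. On such a simplex, $r$ is positively homogeneous of degree one about $z$. A ray from $z$ into the simplex stays in it until $r=1$, because its barycentric coordinates stay nonnegative.

At $x_*$ we have $r(x_*)\le\max\{e^{-\tau_j}/2,\ Z/(Y+Z)\}$. Hence $r(x_*)\le e^{-2g_*}$, where $g_*=c_1(1+\tau_j)$ and $c_1\le1$ is a small constant. Define
$$g=\min\{\log^+(1/r),\,g_*\},\qquad\Phi_\zeta(x)=z+e^{-\zeta g(x)}(x-z).$$
Then
$$|\nabla g|\le\frac{C}{|x-z|},\qquad|x-z|\le Ce^{-g}.\tag{A.2}$$
On $\mathcal B\cap\bar\Omega$ we have $r\le e^{-2g_*}+Cc_0e^{-\tau_j}\le e^{-g_*}$ if $c_0$ is small. Thus $g=g_*$ there.

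For real $|\zeta|<1/2$, the map $\Phi_\zeta$ fixes $\{r\ge1\}$ and acts on each ray as an increasing bijection of $\{0\le r\le1\}$. It is a bi-Lipschitz map of $\bar\Omega$ that takes each simplex and each face onto itself.

*Step 3: making $\zeta$ complex.* We have $D\Phi_\zeta=e^{-\zeta g}G_\zeta$, where $G_\zeta=I-\zeta(x-z)(\nabla g)^T$. Put
$$u_\zeta=u\circ\Phi_\zeta,\qquad a_\zeta=(\det G_\zeta)\,G_\zeta^{-1}a(\Phi_\zeta)G_\zeta^{-T}.$$
Change variables in (1.1) and use the test function $e^{(d-2)\zeta g}v$. For all $v\in H_0^1(\Omega)$, this gives
$$\int_\Omega a_\zeta\nabla u_\zeta\cdot\big(\nabla v+(d-2)\zeta v\nabla g\big)=\int_\Omega e^{-2\zeta g}(\det G_\zeta)f(\Phi_\zeta)\,v.\tag{A.3}$$

For complex $|\zeta|\le1/4$, (A.2) implies
$$|G_\zeta-I|\le C|\zeta|,\qquad|\Phi_\zeta(x)-x|\le C|\zeta|,\qquad|e^{-2\zeta g}|\le C|x-z|^{-1/2}.$$
For small $|\zeta|$ we may therefore define $a(\Phi_\zeta(x))$ and $f(\Phi_\zeta(x))$ by the holomorphic extensions from the simplex that contains $x$. The right side of (A.3) is then a bounded holomorphic family of functionals.

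The left side is a holomorphic family of operators $H_0^1\to H^{-1}$ that differs from its value at $\zeta=0$ by at most $C|\zeta|$. For $d\ge3$ this uses Hardy's inequality $\|v/|x-z|\|_{L^2}\le C\|\nabla v\|_{L^2}$. For $d=2$ the term containing $v\nabla g$ is absent. By a Neumann series, $u_\zeta$ extends holomorphically to a fixed disk $|\zeta|<\delta_1$, with $\|u_\zeta\|_{H^1}\le C$.

*Step 4: evaluating at $x_*$.* On $\mathcal B\cap\Omega$, the map $\Phi_\zeta$ is the dilation by $\nu=e^{-\zeta g_*}$, and $|\nu|\le C/y_{d-1}$. There, (A.3) reads
$$-\nabla\cdot\big(a(\Phi_\zeta)\nabla u_\zeta\big)=\nu^2f(\Phi_\zeta).$$
The dilation maps the complex ball of radius $\epsilon$ about $x_*$ to within $C(\delta_1+c_0)$ of $x_*$. If $\delta_1$ and $c_0$ are small, the hypotheses of Lemma A.1 therefore hold uniformly in $\zeta$.

It follows that the functions $u_\zeta$ are equicontinuous near $x_*$ in $K$ and bounded there by $Cy_{d-1}^{-d/2}$. In particular, $u_\zeta(x_*)$ is holomorphic in $\zeta$, being a uniform limit of local averages. Finally, substitute $\zeta=-\log\mu(w)/g_*$. By Step 1, $|\zeta|\le C\delta/c_1<\delta_1$ when $\delta$ is small. By (A.1), $u_\zeta(x_*)=u(x(\tau+we_j))$ for real $w$. ∎

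## Appendix B. Discrete norms on Chebyshev points

*Proof of Lemma 3.3.* Let $\sigma_k=p^2\mu_k$ and $H_{kl}=(1+|k-l|)^{-1}$ for $0\le k,l\le p$. Since $|\sigma_k-\sigma_l|\le|k-l|$,
$$(\sigma_k/\sigma_l)^{\pm1/2}H_{kl}\le H_{kl}+(\sigma_k\sigma_l)^{-1/2}.$$
Both matrices on the right have norm $O(\log p)$. Hence
$$\sum_k\mu_k^{\pm1}(Hx)_k^2\le C(\log p)^2\sum_k\mu_k^{\pm1}x_k^2.\tag{B.1}$$

Put $Q(\theta)=q(\cos\theta)$, $\theta_k=k\pi/p$, and $s(\theta)=\sin\theta+1/p$. On the interval $I_k=[\theta_k,\theta_{k+1}]$ we have $s\simeq p\mu_k$. We claim that
$$\int_{-1}^1q^2\simeq\int_0^\pi Q^2s\,d\theta,\qquad\int_{-1}^1(q')^2\simeq\int_0^\pi(Q')^2s^{-1}\,d\theta.\tag{B.2}$$
With $\sin\theta$ in place of $s$, these are identities. The Nikolskii inequalities give $\max Q^2\le Cp\int_0^\pi Q^2$ and $\max(q')^2\le Cp^2\int_{-1}^1(q')^2$. For small $c$, the set where $\sin\theta<c/p$ therefore carries at most half of each of these last two integrals. Off this set $s\simeq\sin\theta$, which proves (B.2).

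Trigonometric interpolation gives
$$Q(\theta)=\sum_{l\bmod2p}Q(\theta_l)\,D_0(\theta-\theta_l),\qquad Q'(\theta)=\sum_{l\bmod2p}\big(Q(\theta_{l+1})-Q(\theta_l)\big)D_1(\theta-\theta_{l+1/2}),$$
where
$$D_0(\theta)=\frac1{2p}{\sum_{|j|\le p}}''e^{ij\theta},\qquad D_1(\theta)=\frac1{2p}{\sum_{|j|\le p}}''\frac{j}{2\sin(j\pi/2p)}\,e^{ij\theta}.$$
The double prime means that the two extreme terms are halved. The multiplier in $D_1$, taken as $p/\pi$ at $j=0$, increases with $|j|$ up to $p/2$. Summation by parts gives $|D_0|+|D_1|/p\le C/(1+p|\theta|)$ for $|\theta|\le\pi$.

The polynomial $Q$ is also reproduced by the Dirichlet kernel of degree $p$, which is at most $Cp/(1+p|\theta|)$ in absolute value. Since $Q$ is even, the three representations yield
$$\max_{I_k}|Q|\le C\sum_lH_{kl}|q_l|,\qquad\max_{I_k}|Q'|\le Cp\sum_{l<p}H_{kl}|q_{l+1}-q_l|,$$
$$|q_k|\le C\sum_{l<p}H_{kl}\Big(p\int_{I_l}Q^2\Big)^{1/2}.$$
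With (B.1) and (B.2), these give three of the four required inequalities. The fourth is $\sum_k(q_{k+1}-q_k)^2/\mu_k\le C\int_{-1}^1(q')^2$. It follows from the Cauchy–Schwarz inequality, because $\cos\theta_k-\cos\theta_{k+1}\simeq\mu_k$. ∎

## Appendix C. Sparse factorization with short words

*Proof of Lemma 3.4.* Add a ground vertex and regard each term $wx_k^2$ as an edge to it. This gives a connected graph with $O(N)$ edges and a Laplacian $L$.

We use [16, Theorem 3.1], which assumes exact arithmetic. In expected time $O(N(\log N)^3)$, it finds an ordering of the vertices, a unit lower triangular matrix $X$, and a diagonal matrix $D$. With probability at least $1-2/N^2$, they satisfy
$$\tfrac12L\preceq XDX^T\preceq\tfrac32L.$$
The algorithm splits each edge into equal parallel copies and eliminates the vertices in random order. At each vertex it samples pairs of incident edges, one uniformly and one in proportion to its weight. For each pair it creates an edge of weight $w_1w_2/(w_1+w_2)$. Up to sign, the entries of $D$ and $X$ are sums of weights and quotients of such sums.

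We run this algorithm in floating point with $\beta=C'\log N$ significant bits, and stop it after ten times its expected operation count. An elimination reduces the smallest weight by at most a factor of two, apart from rounding, so the exponents have $O(\log N)$ bits. The function $w_1w_2/(w_1+w_2)$ is increasing and homogeneous of degree one. Relative errors in the weights therefore grow only additively from one elimination to the next, and no subtraction occurs.

It follows that, as long as the exact and rounded runs make the same choices, their weights, sampling probabilities, and factors agree to a relative error of $N^{O(1)}2^{-\beta}$. For large $C'$, the two runs can be coupled to make the same choices with probability at least $1-1/N$. With probability at least $1/2$, we thus obtain valid factors to any prescribed accuracy $N^{-O(1)}$ in $\tilde O(N)$ bit operations.

Let $e$ be the coordinate vector of the last vertex in the ordering, and put $L'=L+ee^T$. Since the graph is connected and its weights lie in $[N^{-C},N^C]$, both $L'$ and its inverse have norm $N^{O(1)}$. Replace the last entry of $D$, which is zero, by one. Let $R$ be the computed matrix $XD^{1/2}$, rounded to $O(\log N)$ bits. With enough bits,
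$$\tfrac14L'\preceq RR^T\preceq2L'.$$

Let $Jr$ extend a vector $r$ by placing $-\sum_kr_k$ at the ground vertex. If $L'\bar x=Jr$, summing the equations gives $e^T\bar x=0$, so $L\bar x=Jr$. Hence $J^T(L')^{-1}J=S^{-1}$, and $P_0=J^T(RR^T)^{-1}J$ satisfies the stated inequalities.

Applying $P_0$ takes two sparse triangular solves. Their rounding errors act as perturbations of the right-hand sides, and $R$ and $R^{-1}$ have norm $N^{O(1)}$. So $O(\log N)$ bits give an error of $N^{-k}$.

If the graph of $S$ is planar, nested dissection [17] computes a Cholesky factor $R$ of $S$ with $O(N\log N)$ nonzeros in $O(N^{3/2})$ operations. Cholesky factorization is backward stable and $S$ has condition number $N^{O(1)}$, so $O(\log N)$ bits again suffice. We take $P_0=(RR^T)^{-1}$. ∎
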